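# No Learning Procedure Is Self-Enforcing in All Large $N$-Person Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence theorems for learning in games assume that the players agree to follow a prescribed procedure. A common justification is that, in a large game, no single player can profit from misleading the others. This justification is shown to fail in general. The games considered have a bounded number of actions and payoffs in $[-1,1]$, and one player changes the payoff or constraints of another by at most $1/N$. A procedure may use the player's own payoff and constraint functions and everybody's past actions. There is an absolute constant $c>0$ such that, for all large $N$ and every horizon, no procedure is a $c$-equilibrium of the repeated game in all such games. This holds without constraints, and also for diagonal concave games with one coupled constraint per player. Moreover, under any selection of $c$-Nash equilibria, even by a trusted mediator, some player in some game gains $1/10$ by misreporting his payoffs. In contrast, for diagonal concave games with comparable weights and feasible uncoupled constraints, regularized reinforcement is an $O(N^{-1/2})$-equilibrium over long horizons.

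**Index Terms**—Constrained repeated game, diagonal concavity, joint differential privacy, large games, learning equilibrium, reinforcement learning.

## I. INTRODUCTION

Poznyak and Najim [1] asked how $N$ players who observe only their own payoffs and constraints can learn an equilibrium. They worked with diagonal concave games [2] and defined equilibrium among the strategies of the repeated game itself. Their analysis, however, rests on an explicit agreement that every player keeps to the same reinforcement procedure. This paper asks whether such an agreement can enforce itself.

Two lines of work bear on the question.

1) *Games with few players.* Learning equilibria can fail to exist when payoffs are private [4]; see [5] for the related belief-free equilibria. A player may gain by teaching the others a false game [6]. Positive results use additional information, such as observation of the opponent's payoffs [4], [7]. These obstructions involve a player with a large influence on another.

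2) *Large games.* Here the influence of each player is small [9], which is a standard reason for ignoring strategic teaching [3]. With a known prior and independent types, Bayesian equilibria of large semi-anonymous games are approximate equilibria ex post [8]. Without a prior, Kearns, Pai, Roth, and Ullman [10] treat all large games by a mediator that can *verify* types. Mediators that need no verification exist for large congestion games [11] and aggregative games [12]. They select a Nash equilibrium so that one player's report hardly affects the others. These works leave open whether this is possible in all large games.

### A. Motivation

*Example 1 (Emission Threshold):* Half of the players are firms. The other half are households, which prefer to boycott when the mean emission exceeds a threshold. If exact equilibrium is learned, one firm near the threshold can be decisive. Blurring the threshold over a width $\delta$ costs each household $O(\delta)$ and reduces the effect of one firm to $O(1/(N\delta))$. Both quantities vanish for $\delta=N^{-1/2}$.

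One might expect some form of smoothing to work in every large game. It is known that threats can make small players matter in *some* equilibria [13], but this does not prevent a good procedure from existing. We prove the following for all large $N$, with individual influence at most $1/N$.

1) Every sufficiently accurate selection of Nash equilibria can be manipulated, in some game, for a gain of $1/10$ (Theorem 11). This answers negatively the question left by [10]–[12].
2) Even if convergence to a stage equilibrium is not required, no procedure is self-enforcing to within a fixed positive constant (Theorem 13). Diagonal concavity does not help when the constraints are coupled, as they may be in [1].
3) With diagonal concavity, comparable weights, and feasible uncoupled constraints, smoothing does work (Theorem 15).

### B. Discussion of Basic Assumptions and Restrictions

1) There is no prior. The procedure must be an approximate equilibrium in each game of a class, and a deviation may depend on the game.
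2) The negative results allow the players to know their own payoff and constraint functions exactly and to observe all actions. The positive result uses only a player's own noisy realizations.
3) The negative results concern the worst case. The games constructed have exponentially long descriptions. The constant $c$ is very small, and the bound on the number of actions is very large.

Several ingredients are borrowed. The fixed point map follows the idea of Hirsch, Papadimitriou, and Vavasis [14]. Its combination with error-correcting codes and local descriptions follows [15] and [16]. Moving the endpoint of a flow is the elementary step of worm algorithms [17]. Designing payoffs so that threats are useless appears in [18]. The new ingredient is a way of sharing a flow among many players so that each can move its endpoint without changing what any other player knows.

### C. Structure of the Paper

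Sections II and III give the model and the problem. Sections IV–VI construct a family of games, and Section VII proves the impossibility theorems. Section VIII presents the learning algorithm and its analysis.

## II. $N$-PERSON REPEATED CONSTRAINED GAME

### A. How the Game Is Played

Each player has at most $K$ actions. Let $\mathcal F_{n-1}$ be the history of all actions and realizations before stage $n$. Player $k$ draws an action $u_n^k$ from an $\mathcal F_{n-1}$-measurable distribution $p_n^k$. These draws are conditionally independent. He then receives a payoff $\xi_n^k$ and constraint realizations $\eta_n^{k,l}$, $l=1,\dots,M_k$.

*Assumption A1:* All realizations lie in $[-1,1]$. Given $\mathcal F_{n-1}$ and the joint action $u_n$, their means are $v^k(u_n)$ and $q^{k,l}(u_n)$.

*Assumption A2:* Changing the action of one player other than $k$ changes $v^k$ and each $q^{k,l}$ by at most $1/N$.

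We call $v^k,q^{k,l}$ the *tensors* of player $k$, and write $V^k(p),Q^{k,l}(p)$ for their means under a mixed profile $p$. A game is *deterministic* if the realizations equal $v^k(u_n)$ and $q^{k,l}(u_n)$. Put

$$\Phi_n^k=\frac1n\sum_{t=1}^n\xi_t^k,\qquad \Psi_n^{k,l}=\frac1n\sum_{t=1}^n\eta_t^{k,l}.$$

Player $k$ wants to maximize $E\Phi_n^k$ subject to $E\Psi_n^{k,l}\le0$ for all $l$.

### B. Diagonal Concavity

A game is *diagonal concave* with weights $r_k>0$ if, for all mixed profiles $p,\tilde p$,

$$\sum_k r_k\langle p^k-\tilde p^k,\nabla_kV^k(p)-\nabla_kV^k(\tilde p)\rangle\le0.\tag{1}$$

If no player's payoff depends on his own action, (1) holds with unit weights.

## III. SELF-ENFORCING LEARNING: PROBLEM SETTING

*Definition 2:* Fix the action sets and the numbers of constraints. A *learning procedure* specifies each $p_n^k$ as a function of player $k$'s own tensors, his own past realizations, and the past actions of all players. It is a *reinforcement procedure* if it uses only his own past actions and realizations.

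A *deviation* is any other strategy of one player that is adapted to the history.

*Definition 3:* A procedure is *$\varepsilon$-self-enforcing* at horizon $n$ on a class of games if the following hold for every game of the class and every player $k$.

1) When all follow the procedure, $E\Psi_n^{k,l}\le\varepsilon$ for all $l$.
2) No deviation of player $k$ that satisfies $E\Psi_n^{k,l}\le0$ for all $l$ increases $E\Phi_n^k$ by more than $\varepsilon$.

The procedure may depend on the horizon. Let $\sigma_G$ be the expected frequency of joint actions over stages $1,\dots,n$ when all follow it in the game $G$. Two games are *$k$-neighbors* if they differ only in the tensors of player $k$.

*Lemma 4 (Imitation):* Let $G,G'$ be deterministic $k$-neighbors. In $G$, player $k$ has a deviation under which the expected frequency of joint actions is $\sigma_{G'}$.

*Proof:* He follows the procedure with his tensors from $G'$, computing the corresponding realizations from the observed actions. After each sequence of joint actions, every player then acts as in $G'$. ∎

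## IV. FLOWS ON THE CUBE

### A. States and Moves

Let $m$ be a large multiple of four. Orient the edges of the cube $\{0,1\}^m$ as follows. An edge of direction $k\le m/2$ goes from its endpoint of even weight to its endpoint of odd weight. The other edges go the opposite way. Each vertex then has $m/2$ incoming and $m/2$ outgoing edges. Add one *source edge* entering the zero vertex.

*Definition 5:* A *state* $\omega$ is a set of *active* edges, containing the source edge, with the following property. At one vertex $\theta(\omega)$, the *endpoint*, the active incoming edges outnumber the active outgoing edges by one. At every other vertex the two numbers are equal.

The set $\Omega$ of states is finite and nonempty. Direction $k$ is *free* in $\omega$ if the edge of direction $k$ at $\theta(\omega)$ is either inactive and outgoing, or active and incoming. In that case let $\omega^k$ be obtained by switching the activity of this edge.

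*Lemma 6:* At least $m/2$ directions are free in each state. If $k$ is free in $\omega$, then $\omega^k$ is a state whose endpoint differs from $\theta(\omega)$ exactly in bit $k$. Moreover, $k$ is free in $\omega^k$ and $(\omega^k)^k=\omega$.

*Proof:* Suppose that $n_+$ incoming and $n_-$ outgoing cube edges are active at the endpoint. Then $n_+\ge n_-$, also at the zero vertex. The number of free directions is $m/2-n_-+n_+\ge m/2$. Switching a free edge transfers the excess of one to its other end, where the edge is again free. ∎

### B. From Flows to Lines

We replace the cube by a directed graph of degree at most three. Each node carries a *label* in $\{0,1\}^m$.

1) Every edge becomes a *wire*, which is a directed path with eight nodes. The first four are labeled by the tail of the edge and the last four by its head. The source wire is labeled zero, and its first node is called $o$.
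2) Every vertex becomes a *switchboard*, whose nodes are labeled by that vertex. Number its incoming wires by $i$ and its outgoing wires by $j$, and create nodes $(i,j)$ and $(i,j)'$. Wire $i$ continues through the row $(i,1),(i,2),\dots$. The column $(1,j)',(2,j)',\dots$ continues into wire $j$. There is also an arc from $(i,j)$ to $(i,j)'$.

The node set $W$ satisfies $|W|\le4^m$ for large $m$. Two arcs are adjacent if they share a node, and distances between arcs refer to this adjacency.

Given $\omega$, match the active incoming wires at each vertex with the active outgoing wires in increasing order. Connect a matched pair $(i,j)$ along row $i$ to $(i,j)$, and from $(i,j)'$ along column $j$. Let $P_\omega$ consist of these connections and the active wires. The construction gives two properties.

**(P1)** $P_\omega$ is a node-disjoint union of directed cycles of length at least three and one directed path. The path starts at $o$ and ends at a node labeled $\theta(\omega)$.

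**(P2)** Suppose that an arc belongs to exactly one of $P_\omega$ and $P_{\omega^k}$. Then every arc within distance two of it has both its labels in $\{\theta(\omega),\theta(\omega^k)\}$.

Property (P2) holds because a move changes only one wire and the switchboards at its ends.

## V. FIXED POINT MAPS

In Sections V–VII, $\|\cdot\|$ is the maximum norm, $[t]=\min\{1,\max\{0,t\}\}$, and $\rho=1/40$. Identify a node $w$ with the unit vector $e_w\in\mathbb R^W$, an arc with a segment, and $P_\omega$ with the union of its segments.

For $x\in\mathbb R^W$, define

$$z_k(x)=\left[\frac{\max\{x_w:\text{bit $k$ of the label of $w$ is }1\}-0.1}{0.3}\right].$$

This function reads bit $k$ in the following sense.

**(P3)** If $x$ is within $0.1$ of a node, or of an arc whose two labels agree in bit $k$, then $z_k(x)$ equals that bit.

### A. A Map That Follows the Line

Let $D(x)$ be the distance from $x$ to $P_\omega$. If $D(x)\le3\rho$, put

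$$\pi(x)_w=\frac{(x_w-3\rho)_+}{\sum_{w'}(x_{w'}-3\rho)_+}.$$

Take $q\in P_\omega$ with $\|x-q\|\le3\rho$. The numerator lies between $q_w-6\rho$ and $q_w$, so the denominator lies in $[1-12\rho,1]$. Hence $\pi(x)$ lies on the same arc as $q$, within $6\rho$ of $q$, and

$$\|\pi(x)-x\|\le9\rho.\tag{2}$$

For $|t|\le1$, let $T_t$ move a point along $P_\omega$ by the signed length $t$. Arcs have length one, and the motion stops at the two ends of the path. Set

$$t(x)=1-2[D(x)/\rho-1],\qquad s(x)=[D(x)/\rho-2],$$

$$f_\omega(x)=(1-s(x))\,T_{t(x)}\pi(x)+s(x)\,e_o,\tag{3}$$

with $f_\omega(x)=e_o$ when $D(x)>3\rho$. Thus $f_\omega(x)$ is always a probability vector.

*Lemma 7:* The map $f_\omega$ is Lipschitz from the maximum norm to the $\ell_1$ norm, with an absolute constant. If $\|f_\omega(x)-x\|<\rho$, then $z(x)=\theta(\omega)$.

*Proof:* On $\{D\le3\rho\}$, the numerator of $\pi$ has at most two nonzero coordinates and the denominator is at least $0.7$. So $\pi$ is Lipschitz into $\ell_1$ with an absolute constant.

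If two points are at distance $\Delta\in[0,\infty]$ along $P_\omega$, their $\ell_1$ distance lies between $\min\{1,\Delta\}$ and $2\min\{1,\Delta\}$. Therefore $(t,q)\mapsto T_tq$ is uniformly Lipschitz. This proves the first assertion on $\{D\le3\rho\}$. If $x'$ is outside that set, use

$$\|f_\omega(x)-f_\omega(x')\|_1\le2|s(x)-s(x')|.$$

Now let $\|f_\omega(x)-x\|<\rho$. If $\rho\le D\le2\rho$ or $D\ge3\rho$, then $f_\omega(x)\in P_\omega$ is at least $\rho$ from $x$, which is impossible. In the two remaining cases write $\pi(x)=(1-b)e_w+be_{w'}$, where $w\to w'$ is an arc of $P_\omega$. By (2),

$$\|f_\omega(x)-\pi(x)\|<10\rho=1/4.\tag{4}$$

Suppose that $2\rho<D<3\rho$, so that $t(x)=-1$. If $w=o$, then $f_\omega(x)=e_o\in P_\omega$, which is again impossible. Otherwise $f_\omega(x)_{w'}=0$ and $f_\omega(x)_w\le b$. The left side of (4) is then at least $\max\{b,1-2b\}\ge1/3$, a contradiction.

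Hence $D<\rho$ and $f_\omega(x)=T_1\pi(x)$. If $w'$ is not the end of the path, the left side of (4) is at least $\max\{b,1-b\}\ge1/2$. So $w'$ is the end, and $f_\omega(x)=e_{w'}$. Now (P1) and (P3) give $z(x)=\theta(\omega)$. ∎

### B. Local Descriptions

Color the arcs with $h=4^6$ colors so that distinct arcs within distance five have different colors. A greedy coloring suffices, since each arc has at most four neighbors.

For an arc $I$, let $U_I$ be the union of the arcs within distance two of $I$, and put

$$\chi_I(x)=[4-\operatorname{dist}(x,U_I)/\rho].$$

Define $\beta_\omega(x)\in[0,1]^{h+1}$ as follows. Its coordinate $0$ equals one. Its coordinate $i\ge1$ is the maximum of $\chi_I(x)$ over the arcs $I$ of $P_\omega$ of color $i$, or zero if there are none. Finally, put

$$d_k^\omega(x)=|z_k(x)-\theta_k(\omega)|.$$

These functions are Lipschitz with absolute constants.

*Lemma 8:*

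1) If $\|\beta_\omega(x)-\beta_{\omega'}(x)\|<1$, then $f_\omega(x)=f_{\omega'}(x)$.
2) If $k$ is free in $\omega$ and $i\ne k$, then, as functions on $\mathbb R^W$,

$$d_i^\omega=d_i^{\omega^k},\qquad d_i^\omega\beta_\omega=d_i^{\omega^k}\beta_{\omega^k}.\tag{5}$$

*Proof:* 1) If no arc of the graph is within $3\rho$ of $x$, both maps equal $e_o$. Otherwise let $I_0$ be such an arc.

Segments without a common node are at least $1/2>7\rho$ apart. Hence every arc $I$ with $\chi_I(x)>0$ is within distance three of $I_0$. Every arc $I$ within distance two of $I_0$ has $\chi_I(x)=1$. By the coloring, the coordinate of $\beta_\omega(x)$ belonging to its color is one if $I$ is in $P_\omega$ and zero otherwise.

Consequently $P_\omega$ and $P_{\omega'}$ agree on all arcs within distance two of $I_0$. Formula (3) uses only the arcs within $3\rho$ of $x$ and their neighbors, and these are among them.

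2) The first identity holds because the two endpoints agree in bit $i$. Suppose that $\beta_\omega(x)\ne\beta_{\omega^k}(x)$. Then $\chi_I(x)>0$ for an arc $I$ belonging to exactly one of $P_\omega,P_{\omega^k}$. By (P2) and (P3), $z_i(x)=\theta_i(\omega)$. Both products in (5) therefore vanish. ∎

Identity (5) is the key to the construction. The function $d_i^\omega\beta_\omega$ describes the flow only on the half of the cube that differs from the endpoint in bit $i$. A move in another direction does not touch that half. Yet any label far from the endpoint lies in many of these halves.

## VI. A FAMILY OF LARGE GAMES

### A. Players and Losses

Fix $a=10^{-8}$ and let $N$ be large. There are $m=4\lfloor N/10^6\rfloor$ *voters* and $N_0=N-m$ *carriers*. The carriers jointly display a point $x\in\mathbb R^W$, and the voters describe the flow near it.

Choose vectors $c_w\in\{-1,1\}^{N_0}$, $w\in W$, such that

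$$|\langle c_w,c_{w'}\rangle|\le\rho N_0/4\quad\text{for }w\ne w'.$$

They exist because, by Hoeffding's inequality, a random choice fails with probability at most $16^m\exp(-N_0\rho^2/32)<1$.

A carrier $j$ chooses a multiple $u^j$ of $a^2/4$ in $[-1,1]$. A voter $k$ chooses a vector $u^k\in[0,1]^{h+1}$ whose coordinates are multiples of $a^2/4$. The number of actions is thus bounded by an absolute constant $K$.

Let $y$ be the vector of carriers' actions and $\bar u$ the mean of the voters' actions. Define

$$x_w=\frac{\langle y,c_w\rangle}{N_0},\qquad \hat\beta=\frac{\bar u}{\max\{\bar u_0,a^2\}},\qquad g_\omega(x)=\sum_wf_\omega(x)_w\,c_w.$$

From now on, functions of $x$ are regarded as functions of the joint action. The choice of the $c_w$ gives

$$\|x-f_\omega(x)\|\le\frac1{N_0}\|y-g_\omega(x)\|_1+\frac\rho4.\tag{6}$$

Carrier $j$ has the *loss* $\ell_j=|u^j-t_j|$, with target

$$t_j=\min\Big\{1,\ \min_{\omega'\in\Omega}\big(g_{\omega'}(x)_j+2\|\hat\beta-\beta_{\omega'}(x)\|\big)\Big\}\in[-1,1].$$

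This loss does not depend on the state. By Lemma 8, $t_j=g_\omega(x)_j$ when $\hat\beta=\beta_\omega(x)$. Since $t_j$ is 2-Lipschitz in $\hat\beta$, for every $\omega$,

$$|t_j-g_\omega(x)_j|\le2\|\hat\beta-\beta_\omega(x)\|.\tag{7}$$

In state $\omega$, a voter $k$ is of one of two kinds.

1) A *firm* voter has loss $\ell_k=\|u^k-d_k^\omega\beta_\omega\|$.
2) A *flexible* voter has loss $\ell_k=\min\{\|u^k-d_k^\omega\beta_\omega\|,\ \|u^k\|\}$.

By (5), passing from $\omega$ to $\omega^k$ changes no loss except that of voter $k$.

### B. Small Influence and Forced Outcomes

*Lemma 9:* There is an absolute constant $L\ge1$ such that the following hold for all large $N$.

1) One player's action changes each $d_k^\omega$ by at most $7/N$, and each other player's loss by at most $L/N$.
2) Against any independent mixed strategies of the others, each player has an action with expected loss at most $a^2/2$.

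*Proof:* One action changes $x$ by at most $2/N_0$ and $\bar u$ by at most $1/m$. This gives the bound $2/(0.3N_0)\le7/N$ for $d_k^\omega$.

The targets $t_j$ and $d_k^\omega\beta_\omega$ are Lipschitz in $(x,\bar u)$ with absolute constants. For $t_j$, use Lemma 7 and the fact that a minimum of functions with a common Lipschitz constant has that constant. This proves 1).

By the Efron–Stein inequality, each coordinate of a target has variance $O(1/N)$ under independent actions. A player's own action changes his target by $O(1/N)$. The action nearest to the mean target therefore has expected loss at most $a^2/4+O(N^{-1/2})$. ∎

Let $\bar\ell_V$ and $\bar\ell_C$ be the mean losses of the voters and of the carriers, and put

$$\bar d=\frac1m\sum_{k\text{ firm}}d_k^\omega.$$

*Lemma 10:* For every state, every assignment of kinds, and every joint action,

$$\bar d\le1280\,(a^2+\bar\ell_V+\bar\ell_C).\tag{8}$$

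*Proof:* Suppose that (8) fails. Each vote is within $\ell_k$ of a nonnegative multiple of $\beta_\omega$, and the multiple is $d_k^\omega$ for a firm voter. So there is $b\ge\bar d$ with $\|\bar u-b\beta_\omega\|\le\bar\ell_V$.

Coordinate $0$ of $\beta_\omega$ equals one. Hence $\bar u_0\ge b/2>a^2$ and $\|\bar u-\bar u_0\beta_\omega\|\le2\bar\ell_V$. It follows that

$$\|\hat\beta-\beta_\omega\|\le4\bar\ell_V/b<\rho/8.$$

Also $\bar\ell_C<1/1280$. By (6) and (7),

$$\|x-f_\omega(x)\|<\bar\ell_C+\rho/4+\rho/4<\rho.$$

Lemma 7 gives $z(x)=\theta(\omega)$. Then $\bar d=0$, a contradiction. ∎

## VII. IMPOSSIBILITY THEOREMS

Put $\alpha=1/(100L)$ and $c=\alpha a^2/2$. All games in this section are deterministic and have the action sets of Section VI.

### A. Selection of Nash Equilibria

In an unconstrained game $G$, let $\operatorname{gap}_G(p)$ be the largest gain that one player can obtain by changing his strategy in the mixed profile $p$.

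*Theorem 11 (On Equilibrium Selection):* For every sufficiently large $N$ there is a finite family of unconstrained games, satisfying A1 and A2 and having at most $K$ actions per player, with the following property. Assign to each game $G$ of the family, in any manner, a random mixed profile $p_G$ with $E\operatorname{gap}_G(p_G)\le c$. Then there are a player $k$ and $k$-neighbors $G,G'$ in the family such that

$$EV_G^k(p_{G'})\ge EV_G^k(p_G)+\frac1{10}.\tag{9}$$

Moreover, the laws of the other players' actions under $p_G$ and $p_{G'}$ are at total variation distance at least $0.99$.

*Proof:* Take one game for each state $\omega$, with all voters firm. Voter $k$ has payoff $d_k^\omega/8-\alpha\ell_k$, and carrier $j$ has payoff $-\alpha\ell_j$. Lemma 9 gives A2. By (5), the games of $\omega$ and $\omega^k$ are $k$-neighbors.

Write $E_\omega$ for expectation under the profile assigned to $\omega$. Since $d_k^\omega$ depends only on the carriers, Lemma 9 shows that every expected loss is at most $a^2/2+c/\alpha=a^2$. By Lemma 10, the average of $E_\omega d_k^\omega$ over all pairs $(\omega,k)$ is at most $3840a^2$.

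By Lemma 6, at least half of these pairs are free, and $(\omega,k)\mapsto(\omega^k,k)$ permutes the free pairs. Hence some free pair satisfies

$$E_\omega d_k^\omega+E_{\omega^k}d_k^{\omega^k}\le4\cdot3840a^2<0.01.$$

Since $d_k^{\omega^k}=1-d_k^\omega$, we obtain

$$E_{\omega^k}d_k^\omega-E_\omega d_k^\omega>0.99.$$

This proves the total variation bound. A voter's loss lies in $[0,1]$, so his gain is at least $0.99/8-\alpha>1/10$. ∎

Thus a mediator that receives all the tensors and recommends a $c$-Nash equilibrium can be profitably misled. Nor can such a mediator be $(1,1/2)$-jointly differentially private [10]. That property would require $E_{\omega^k}d_k^\omega\le e\,E_\omega d_k^\omega+1/2$, which fails for the pair just found.

### B. Conflict Between Two Voters

A self-enforcing procedure need not lead to a stage equilibrium. It may threaten a player, or grant him what he could obtain by imitation. To exclude all procedures, we create pairs of voters whose claims cannot both be granted.

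Divide the voters into fixed groups of four. A flexible voter $k$ has a *partner* $i$ in his group and a *prize*

$$\phi_k=(1-d_k^\omega)\,d_i^\omega+\tfrac12\,d_k^\omega\,(1-d_i^\omega)\in[0,1].$$

Firm voters and carriers have prize zero. If $i$ and $k$ are partners of each other, then

$$\phi_i+\phi_k\le3/2.\tag{10}$$

A *configuration* $G$ consists of a state, the kinds of the voters, and the partners of the flexible ones. Two configurations are $k$-neighbors if all losses and prizes agree except those of player $k$.

*Lemma 12:* It is impossible to assign to each configuration $G$ a distribution of joint actions, with expectation $E_G$, so that both of the following hold.

1) $E_G\ell_k\le2a^2$ for carriers and firm voters, and $E_G\ell_k\le2a$ for flexible voters.
2) If $k$ is flexible in $G$, with loss $\ell_k$ and prize $\phi_k$, then every $k$-neighbor $G'$ satisfies

$$E_G\phi_k\ge E_{G'}\phi_k-a^{-1}E_{G'}\ell_k-a.\tag{11}$$

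*Proof:* Suppose that such an assignment exists.

*A random configuration.* Choose $\omega$ uniformly. Independently, let each voter be firm with probability $1-3a$, and flexible with each possible partner with probability $a$. The expected mean loss of the voters is at most $2a^2+6a^2$. By Lemma 10, the overall expectation of $\bar d$ is at most

$$\zeta:=1280\cdot11a^2.\tag{12}$$

*Three related configurations.* Let $\mathcal T$ be the set of triples $(\omega,i,k)$ in which $i\ne k$ belong to the same group and both directions are free in $\omega$. If $b$ groups contain at least two free directions, Lemma 6 gives $m/2\le4b+(m/4-b)$. So $b\ge m/12$, and $|\mathcal T|\ge|\Omega|m/6$.

For a triple in $\mathcal T$, let the other two members of the group be firm. Draw the kinds and partners outside the group as above, and consider:

- $G_2$: the state is $\omega$, and $i,k$ are flexible partners of each other;
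- $G_1$: the state is $\omega$, voter $i$ is firm, and $k$ is flexible with partner $i$;
- $G_0$: the state is $\omega^k$, and both are firm.

Then $G_2,G_1$ are $i$-neighbors, and $G_1,G_0$ are $k$-neighbors by (5). Write $\mathbb E_s$ for $E_{G_s}$ averaged over a uniform triple and the outside voters. Put $d=d^\omega$ and $d'=d^{\omega^k}$, so that $d_i'=d_i$ and $d_k'=1-d_k$.

In the random configuration, a given group has the pattern of $G_1$ with probability $a(1-3a)^3\ge a/2$. It is entirely firm with probability at least $1/2$. Each voter has three group mates, and $(\omega,i,k)\mapsto(\omega^k,i,k)$ is injective. Thus (12) and the bound on $|\mathcal T|$ give

$$\mathbb E_1d_i\le6\cdot3\cdot\frac2a\,\zeta<0.006,\tag{13}$$

$$\mathbb E_0(d_i'+d_k')\le2\cdot6\cdot3\cdot2\,\zeta<0.011a.\tag{14}$$

*A flexible voter yields to a firm partner.* Apply (11) to voter $k$ in $G_1$, with neighbor $G_0$. His prize satisfies

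$$\phi_k\ge\tfrac12(1-d_k')(1-d_i')\ge\tfrac12-\tfrac12(d_i'+d_k').$$

His loss in $G_1$ is at most $\|u^k\|$. This is at most his loss in $G_0$ plus $d_k'$. Condition 1) and (14) therefore give

$$\mathbb E_1\phi_k\ge\tfrac12-0.0055a-a^{-1}(2a^2+0.011a)-a>0.48.$$

On the other hand, $\phi_k\le d_i+d_k/2$. By (13), $\mathbb E_1d_k>0.948$.

*Both partners can demand this concession.* Apply (11) to voter $i$ in $G_2$, with neighbor $G_1$. His flexible loss is at most his firm loss, and $\phi_i\ge d_k-d_i$. Hence

$$\mathbb E_2\phi_i\ge0.948-0.006-3a>0.94.$$

The set $\mathcal T$ and the definition of $G_2$ are symmetric in $i$ and $k$. So $\mathbb E_2\phi_k>0.94$ as well. This contradicts (10). ∎

### C. Main Theorem

*Theorem 13 (On the Impossibility of Self-Enforcing Learning):* There are absolute constants $c>0$ and $K$ with the following property. For every sufficiently large $N$ and every horizon $n$, no learning procedure is $c$-self-enforcing on either of the following classes of games satisfying A1 and A2 with at most $K$ actions per player:

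1) games without constraints;
2) diagonal concave games with unit weights and one constraint per player, where the constraint may depend on all actions, and each player can ensure $Q^{k,1}\le-c$ against any given mixed strategies of the others.

*Proof:* In each case we associate a game with each configuration. Lemma 9 gives A2 for these games. We show that the frequencies $\sigma_G$ of a $c$-self-enforcing procedure would satisfy both conditions of Lemma 12.

1) Give every player the payoff $\alpha(a\phi_k-\ell_k)$. At each stage the others randomize independently, with probabilities determined by the history. By Lemma 9, player $k$ has a deviation whose expected payoff is at least $-\alpha a^2/2$ at every stage. Therefore

$$E_G(a\phi_k-\ell_k)\ge-a^2/2-c/\alpha=-a^2.$$

The expected loss is thus at most $a^2$ for a player without a prize, and at most $a+a^2$ otherwise. This gives condition 1).

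For a $k$-neighbor $G'$, Lemma 4 gives

$$aE_G\phi_k\ge E_G(a\phi_k-\ell_k)\ge E_{G'}(a\phi_k-\ell_k)-a^2/2,$$

which implies (11).

2) Give every player the payoff $\alpha a\phi_k$ and the constraint function $\alpha(\ell_k-b_k)$. Here $b_k=a$ for flexible voters and $b_k=a^2$ otherwise. No payoff depends on its owner's action, so the game is diagonal concave. Lemma 9 gives the feasibility margin $c$.

Definition 3 requires $E_G\ell_k\le b_k+a^2/2$, which gives condition 1). Now let $k$ be flexible and let $G'$ be a $k$-neighbor. If $E_{G'}\ell_k\le a$, the imitation of Lemma 4 satisfies his constraint. Hence $E_G\phi_k\ge E_{G'}\phi_k-a/2$. If $E_{G'}\ell_k>a$, the right side of (11) is negative. So (11) holds in both cases. ∎

*Remark 14:* The proof uses only expected frequencies of joint actions, so it also applies to discounted averages. Public messages and public randomization change nothing. Part 2) uses only imitation, so it also holds with private messages or with a mediator that relies on the players' reports.

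## VIII. LEARNING ALGORITHM FOR UNCOUPLED CONSTRAINTS

Theorem 13 shows that neither diagonal concavity nor the absence of coupling is enough alone. Together they are enough when the weights are comparable.

*Assumption A3:* The game satisfies (1) with weights $1\le r_k\le R$. Each player has at most $M$ constraints. They depend only on his own action, and some mixed strategy satisfies all of them.

### A. Reinforcement With Fixed Regularization

We use a regularized Lagrangian gradient scheme of the kind studied in [1] and [19], but the regularization is not sent to zero. Let $N\ge K$ and put

$$\delta=\sqrt{K/N},\qquad\mu=\delta^2/5,\qquad\gamma_n=n^{-2/3},\qquad\varepsilon_n=n^{-1/3}.$$

Player $k$ keeps a probability vector $y_n^k$ and multipliers $\lambda_n^k\in[0,1/\mu]^{M_k}$, with arbitrary initial values. The symbol $\Pi$ denotes Euclidean projection onto the respective set.

*Step 1:* Draw $u_n^k$ from $p_n^k=(1-\varepsilon_n)y_n^k+\varepsilon_n\cdot(\text{uniform distribution})$. Observe $\xi_n^k$ and the vector $\eta_n^k$.

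*Step 2:* With $e(u)$ the unit vector of action $u$, set

$$y_{n+1}^k=\Pi\left(y_n^k+\gamma_n\left(\frac{\xi_n^k-\langle\lambda_n^k,\eta_n^k\rangle}{p_n^k(u_n^k)}\,e(u_n^k)-\delta y_n^k\right)\right),$$

$$\lambda_{n+1}^k=\Pi\big(\lambda_n^k+\gamma_n(\eta_n^k-\mu\lambda_n^k)\big).$$

### B. Analysis Against a Deviating Player

*Theorem 15:* Let $N\ge K$. On the games satisfying A1–A3, this reinforcement procedure is

$$\big(\sqrt{RK/N}+Cn^{-1/6}\big)\text{-self-enforcing}$$

at every horizon $n$. The constant $C$ depends only on $N,K,M,R$.

*Proof:* Norms are Euclidean unless marked, and implicit constants depend only on $N,K,M,R$. For $w^k=(y^k,\lambda^k)$ define

$$F^k(w)=\Big(\nabla_kV^k(y)-\sum_l\lambda^{k,l}q^{k,l}-\delta y^k,\ \ Q^k(y^k)-\mu\lambda^k\Big).$$

By Brouwer's theorem there is $\bar w=(\bar y,\bar\lambda)$ with $\bar w=\Pi(\bar w+F(\bar w))$. Thus $\langle w^k-\bar w^k,F^k(\bar w)\rangle\le0$ for every allowed $w^k$.

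It follows that $\bar\lambda^k=Q^k(\bar y^k)_+/\mu$, and that $\bar y^k$ maximizes the concave function

$$y\mapsto V^k(y,\bar y^{-k})-\frac\delta2\|y\|^2-\frac1{2\mu}\|Q^k(y)_+\|^2.$$

Comparison with any $y$ satisfying $Q^k(y)\le0$ gives

$$V^k(y,\bar y^{-k})\le V^k(\bar y)+\frac\delta2,\qquad\|Q^k(\bar y^k)_+\|^2\le5\mu=\delta^2.\tag{15}$$

Let $\nu=1$ if one player deviates and $\nu=0$ if nobody does. Let $H$ be the set of players who follow the procedure, and put

$$W_n=\sum_{s\in H}r_s\|w_n^s-\bar w^s\|^2,\qquad S_n=\sum_{s\in H}r_s\|y_n^s-\bar y^s\|^2.$$

Let $\tilde w_n$ equal $w_n$ on $H$ and $\bar w$ elsewhere. The terms coupling $y^s$ with $\lambda^s$ cancel when $F(\bar w)$ is subtracted, so (1) yields

$$\sum_{s\in H}r_s\langle w_n^s-\bar w^s,F^s(\tilde w_n)\rangle\le-\delta S_n.\tag{16}$$

The update direction of $s\in H$ has conditional second moment $O(1/\varepsilon_n)$. Its conditional mean differs from $F^s(\tilde w_n)$ by two terms. Exploration contributes $O(\varepsilon_n)$. By A2, the deviator contributes a vector of norm at most $\nu\sqrt K/N$, in the $y$ component only. Since $K/N=\delta^2$,

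$$2\sum_{s\in H}r_s\frac{\nu\sqrt K}{N}\|y_n^s-\bar y^s\|\le\delta S_n+\nu R\delta.$$

Projection does not increase distances. Together with (16), this gives

$$EW_{n+1}\le EW_n-\gamma_n\delta\,(ES_n-\nu R)+O(\gamma_n\varepsilon_n+\gamma_n^2/\varepsilon_n).$$

Divide by $\gamma_n$ and sum. Since $W_n$ is bounded and $\gamma_n$ decreases,

$$\frac1n\sum_{t=1}^nES_t\le\nu R+O(n^{-1/3}).\tag{17}$$

If nobody deviates, (15) and (17) give

$$E\Phi_n^k=V^k(\bar y)+O(n^{-1/6}),\qquad E\Psi_n^{k,l}\le\delta+O(n^{-1/6}).$$

Now let player $k$ deviate while satisfying his constraints. Then $y=n^{-1}\sum_tEp_t^k$ satisfies $Q^k(y)\le0$. By A2,

$$|V^k(p_t^k,y_t^{-k})-V^k(p_t^k,\bar y^{-k})|\le\frac1{2N}\sum_{s\ne k}\|y_t^s-\bar y^s\|_1\le\frac\delta2\sqrt{S_t}.$$

Average over $t$, and use (15), (17), and Jensen's inequality. His expected average payoff is at most

$$V^k(\bar y)+\frac\delta2\,(1+\sqrt R)+O(n^{-1/6}).$$

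Since $R\ge1$, both parts of Definition 3 follow. ∎

## IX. CONCLUSION

Small individual influence does not by itself make an agreement on a learning procedure enforceable. With influence at most $1/N$ and a bounded number of actions, the worst-case error of every procedure stays above a positive constant as $N$ grows, at every horizon. This is so for unconstrained games and for diagonal concave games with coupled constraints. For diagonal concave games with comparable weights and feasible uncoupled constraints, fixed regularization reduces the long-run error to $O(N^{-1/2})$.

Two questions remain open here: whether the impossibility persists for games with short descriptions, and whether the order $N^{-1/2}$ is optimal.
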